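\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Convergence of Nash-MD from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash learning from human feedback (NLHF) aligns a language model by computing the Nash equilibrium of a regularized preference game. Its founding guarantee, due to \citet{munos2024}, says that the last iterate of the Nash-MD algorithm approaches this equilibrium at rate $O(1/T)$ in KL-divergence.

In this note, we give a simpler proof of that theorem. The update rule says that a certain function of a policy is constant. Evaluating this function at the equilibrium and at the opponent's policy gives the one-step inequality, and a telescoping sum gives the rate. The proof takes a few lines, relies on no auxiliary lemma, and divides both constants of the theorem by $16$. It also yields the existence and uniqueness of the equilibrium.
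\end{abstract}

\section{Introduction}

Pairwise human preferences cannot always be summarized by a reward. For this reason, \citet{munos2024} proposed to treat alignment as a two-player game whose payoff is a preference model, regularized with strength $\tau$ towards a reference policy $\mu$. Their algorithm, {\bf Nash-MD}, first mixes the current policy $\pi_t$ with $\mu$, and then improves the mixture $\pi_t^\mu$ by playing against it. Their main result (Theorem~1 there) states that the equilibrium $\pi^*_\tau$ satisfies
\begin{equation}\label{eq:original}
\KL(\pi^*_\tau,\pi_{t+1})\le(1-\eta_t\tau)\KL(\pi^*_\tau,\pi_t)+2\eta_t^2
\qquad\text{and}\qquad
\KL(\pi^*_\tau,\pi_T)\le\frac{8}{\tau^2(T+1)},
\end{equation}
the second bound being for the learning rates $\eta_t=2/(\tau(t+2))$.

The original proof follows the two halves of the update, $\pi_t\to\pi_t^\mu\to\pi_{t+1}$, and needs one lemma for each. The first is an inequality for geometric mixtures. The second is a general mirror descent bound imported from \citet{munos2020}, which is applied through Pinsker's inequality.

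\paragraph{Our approach:}
We treat the update as a whole. Averaging its logarithmic form under a policy $\pi$ shows that
\[
\KL(\pi,\pi_{t+1})-(1-\eta_t\tau)\KL(\pi,\pi_t)+\eta_t\big(\P_\tau(\pi\succ\pi_t^\mu)-\tfrac12\big)
\]
{\bf does not depend on $\pi$}, where $\P_\tau$ is the regularized preference. At $\pi=\pi^*_\tau$ the last term is non-negative, so this constant bounds the error term in \eqref{eq:original}. To estimate the constant we may use any policy we like. We use $\pi=\pi_t^\mu$, for which the last term vanishes because a policy ties with itself.

\paragraph{Our contributions:}
First, we prove \eqref{eq:original} in this way, under the same assumptions, with $1/8$ and $1/2$ in place of $2$ and $8$. The complete argument is in Appendix~\ref{app:thm}. Second, we deduce from the same calculation that the equilibrium exists and is unique, so that even the statement of the theorem rests on no outside result.

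\section{Prior work}

\paragraph{Analyses of Nash-MD and its relatives.}
The simplest earlier proof of \eqref{eq:original} that we know is the original one \citep[Appendix~D]{munos2024}. Bounds of the same form have since been obtained for multi-turn preferences \citep{shani2024}, for self-play mirror descent \citep{zhang2024}, and for offline regularized games \citep{zhang2026,chen2026}. These works also go through a one-step mirror descent inequality. Linear rates are available for other update rules \citep{cen2021,sokota2023,zhou2025,tiapkin2025}, but those theorems do not cover the iterates of Nash-MD.

\paragraph{Identities for regularized updates.}
The closest technique is due to \citet{cen2021}, who study extragradient methods in entropy-regularized games (see also \citealp{ao2022}, and \citealp{zhou2025} for NLHF). They subtract the softmax fixed-point equation of the equilibrium from the logarithmic update, and take the inner product with the difference between the opponent and the equilibrium. The idea of testing the update on these two policies is thus theirs. We apply it to Nash-MD, in a form that needs no fixed-point equation. Our identity can also be read as an entropic case of the three-point identity of \citet{chen1993}, and a related relative-entropy identity is used for NLHF by \citet{nan2026}.

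\paragraph{Classical ingredients.}
Our bound on an exponential moment is the symmetric case of the lemma of \citet{hoeffding1963}, whose short proof we include. The KL-divergence to a fixed strategy is the potential used by \citet{freund1999} for multiplicative weights, and we follow them in obtaining an equilibrium from a learning algorithm. The weighted telescoping sum is the one used by \citet{lacoste2012} for strongly convex optimization.

\section{The regularized preference model and its Nash equilibrium}

Let $\Y$ be a finite set of responses. A policy is a probability distribution on $\Y$. A preference model is a family of numbers $\P(y\succ y')\in[0,1]$ with $\P(y\succ y')+\P(y'\succ y)=1$. We write $\P(y\succ\pi')\eqdef\E_{y'\sim\pi'}[\P(y\succ y')]$ and $\P(\pi\succ\pi')\eqdef\E_{y\sim\pi}[\P(y\succ\pi')]$. Given $\tau>0$ and a reference policy $\mu$, the regularized preference is
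\[
\P_\tau(\pi\succ\pi')\eqdef\P(\pi\succ\pi')-\tau\KL(\pi,\mu)+\tau\KL(\pi',\mu),
\]
where $\KL(\pi,\pi')\eqdef\E_{y\sim\pi}[\log\pi(y)-\log\pi'(y)]\ge0$. For readability we take $\mu$, and the initial policy $\pi_0$ below, to be positive on $\Y$. Zeros are harmless, as explained at the end of Appendix~\ref{app:thm}.

We have $\P_\tau(\pi\succ\pi')+\P_\tau(\pi'\succ\pi)=1$, and every policy ties with itself: $\P(\pi\succ\pi)=\P_\tau(\pi\succ\pi)=1/2$. By this symmetry, a saddle point of $\P_\tau$ has value $1/2$. A {\bf Nash equilibrium} is therefore a policy $\pi^*_\tau$ such that
\begin{equation}\label{eq:nash}
\P_\tau(\pi^*_\tau\succ\pi)\ge1/2\qquad\text{for every policy }\pi.
\end{equation}
This definition is the only property of $\pi^*_\tau$ that we will use.

\begin{proposition}[\citealp{munos2024}]\label{prop:unique}
Exactly one policy satisfies \eqref{eq:nash}.
\end{proposition}

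The original proof appeals to a minimax theorem and to the theory of monotone games. In Appendix~\ref{app:prop} we recover the proposition as a by-product of the convergence analysis.

\section{Analysis of Nash-MD}

\paragraph{The Nash-MD algorithm:}
Given learning rates $0<\eta_t\le1/\tau$, the algorithm computes, for $t=0,1,\dots$,
\begin{equation}\label{eq:update}
\pi_t^\mu(y)\propto\pi_t(y)^{1-\eta_t\tau}\mu(y)^{\eta_t\tau},
\qquad
\pi_{t+1}(y)\propto\pi_t^\mu(y)\exp\big(\eta_t\P(y\succ\pi_t^\mu)\big).
\end{equation}
In logarithmic form, there is a number $c_t$ such that for all $y$,
\begin{equation}\label{eq:log}
\log\pi_{t+1}(y)=(1-\eta_t\tau)\log\pi_t(y)+\eta_t\tau\log\mu(y)+\eta_t\P(y\succ\pi_t^\mu)+c_t.
\end{equation}
The following result contains \eqref{eq:original}. It is proved in Appendix~\ref{app:thm}.

\begin{theorem}\label{thm:main}
Let $\pi^*_\tau$ satisfy \eqref{eq:nash}. For all $t\ge0$, the iterates of Nash-MD obey
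\begin{equation}\label{eq:step}
\KL(\pi^*_\tau,\pi_{t+1})\le(1-\eta_t\tau)\KL(\pi^*_\tau,\pi_t)+\frac{\eta_t^2}{8}.
\end{equation}
If $\eta_t=2/(\tau(t+2))$, then for any initial policy and all $T\ge1$,
\begin{equation}\label{eq:rate}
\KL(\pi^*_\tau,\pi_T)\le\frac{1}{2\tau^2(T+1)}.
\end{equation}
\end{theorem}

\paragraph{The range of learning rates is unchanged.}
\citet{munos2024} assume $\eta_t\tau\le1$ in their Lemma~1, on which their theorem depends. The assumption cannot be dropped. Take two responses, $\P\equiv1/2$ and $\mu$ uniform, so that $\pi^*_\tau=\mu$. If $\eta_0\tau>1$ and $\pi_0=(\epsilon,1-\epsilon)$, the right-hand side of the first inequality in \eqref{eq:original} is negative for small $\epsilon$.

\paragraph{Comparison with the original proof.}
That proof is built around the intermediate quantity $\KL(\pi^*_\tau,\pi_t^\mu)$. Its Lemma~1 relates this quantity to $\KL(\pi^*_\tau,\pi_t)$ by estimating the normalizing constant of the mixture. Its Lemma~2 relates it to $\KL(\pi^*_\tau,\pi_{t+1})$ using Bregman divergences, dual norms and the strong convexity of negative entropy. In our proof the intermediate quantity never appears, and the normalizing constant of the mixture cancels. Beyond \eqref{eq:nash}, we use three elementary facts: $\KL\ge0$, the exponential lies below its chords, and $\cosh x\le e^{x^2/2}$.

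\paragraph{The contextual bandit setting.}
Suppose that policies and preferences depend on a prompt $x\sim\rho$, and that \eqref{eq:update} is run for each prompt. The proof gives $F_t(\pi)\le\eta_t^2/8$ for each prompt and every $\pi$, with $F_t$ as in \eqref{eq:F}. Averaging over $x$ and then using \eqref{eq:nash} gives \eqref{eq:step}, and hence \eqref{eq:rate}, for the divergence $\E_{x\sim\rho}[\KL(\pi^*_\tau(\cdot|x),\pi_t(\cdot|x))]$.

\section{Conclusion and future work}

The convergence of Nash-MD follows from evaluating one constant function at two policies. The identity behind this remains true when the opponent $\pi_t^\mu$ in \eqref{eq:log} is replaced by any policy $\nu$, and the one-step error is then at most $\KL(\nu,\pi_{t+1})$. The role of the geometric mixture is to make this divergence of order $\eta_t^2$. A natural next step is to estimate it for the opponents used with language models, such as token-level mixtures and moving averages of parameters.

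\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Subtract both sides of \eqref{eq:log} from $\log\pi(y)$ and average over $y\sim\pi$. For every policy $\pi$, this gives
\[
\KL(\pi,\pi_{t+1})=(1-\eta_t\tau)\KL(\pi,\pi_t)-\eta_t\big[\P(\pi\succ\pi_t^\mu)-\tau\KL(\pi,\mu)\big]-c_t.
\]
The bracket equals $\P_\tau(\pi\succ\pi_t^\mu)$ up to a term independent of $\pi$. Hence the function
\begin{equation}\label{eq:F}
F_t(\pi)\eqdef\KL(\pi,\pi_{t+1})-(1-\eta_t\tau)\KL(\pi,\pi_t)+\eta_t\big(\P_\tau(\pi\succ\pi_t^\mu)-\tfrac12\big)
\end{equation}
is constant, and
\[
\KL(\pi^*_\tau,\pi_{t+1})-(1-\eta_t\tau)\KL(\pi^*_\tau,\pi_t)\;\le\;F_t(\pi^*_\tau)\;=\;F_t(\pi_t^\mu)\;\le\;\KL(\pi_t^\mu,\pi_{t+1}).
\]
The first inequality is \eqref{eq:nash}. The second holds because $\pi_t^\mu$ ties with itself and $\eta_t\tau\le1$.

For $y\sim\pi_t^\mu$, the variable $p=\P(y\succ\pi_t^\mu)$ lies in $[0,1]$ and has mean $1/2$. From \eqref{eq:update} and the chord bound $e^{\eta_tp}\le1-p+pe^{\eta_t}$, we get
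\[
\KL(\pi_t^\mu,\pi_{t+1})=\log\E[e^{\eta_tp}]-\frac{\eta_t}{2}\le\log\frac{1+e^{\eta_t}}{2}-\frac{\eta_t}{2}=\log\cosh\frac{\eta_t}{2}\le\frac{\eta_t^2}{8},
\]
since $\cosh x\le e^{x^2/2}$ by comparison of the power series. This proves \eqref{eq:step}.

For $\eta_t=2/(\tau(t+2))$, multiply \eqref{eq:step} by $(t+1)(t+2)$:
\[
(t+1)(t+2)\,\KL(\pi^*_\tau,\pi_{t+1})\le t(t+1)\,\KL(\pi^*_\tau,\pi_t)+\frac{1}{2\tau^2}.
\]
Summing over $0\le t<T$ gives $T(T+1)\KL(\pi^*_\tau,\pi_T)\le T/(2\tau^2)$, which is \eqref{eq:rate}. \qed

\paragraph{Policies with zeros.}
If $\mu$ or $\pi_t$ is not positive, the game is played over the policies supported in the support of $\mu$, and terms with the coefficient or exponent $1-\eta_t\tau$ are omitted when it is zero. If the right-hand side of \eqref{eq:step} is infinite, there is nothing to prove. Otherwise the support of $\pi^*_\tau$ lies in the support $S$ of $\pi_t^\mu$. All terms of \eqref{eq:log} are finite on $S$, so the proof applies as written to policies supported in $S$.

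\section{Proof of Proposition~\ref{prop:unique}}\label{app:prop}

Restrict $\Y$ to the support of $\mu$, and run Nash-MD from $\pi_0=\mu$ with $\eta_t=2/(\tau(t+2))$. Appendix~\ref{app:thm} shows, without using an equilibrium, that $F_t(\pi)=F_t(\pi_t^\mu)\le\eta_t^2/8$ for every $\pi$. Multiply by $(t+1)(t+2)$, sum over $0\le t<T$, and discard the term $T(T+1)\KL(\pi,\pi_T)\ge0$. With the weights $w_t=\frac{2(t+1)}{T(T+1)}$, which sum to one, we obtain
\[
\P_\tau\Big(\pi\succ\sum_{t<T}w_t\pi_t^\mu\Big)\le\sum_{t<T}w_t\,\P_\tau(\pi\succ\pi_t^\mu)\le\frac12+\frac{1}{2\tau(T+1)},
\]
where the first inequality is the convexity of $\P_\tau$ in its second argument. By compactness, the averages $\sum_{t<T}w_t\pi_t^\mu$ have a limit point $\pi^*_\tau$ as $T\to\infty$. By continuity, $\P_\tau(\pi\succ\pi^*_\tau)\le1/2$ for every $\pi$, which is equivalent to \eqref{eq:nash}.

Finally, by \eqref{eq:rate}, every policy satisfying \eqref{eq:nash} is the limit of the same sequence $(\pi_T)$. There is thus only one such policy. \qed

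\end{document}
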